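# Spurious Classes and the Loss of Root-$n$ Consistency in Class-Specific Regression with Estimated Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Class-specific regressions are often fitted by minimizing a sum of squares over coefficients and labels, selecting the number of classes with an information criterion, and treating the estimated labels as known. We study this procedure for a continuous response, without assuming that the labels are recovered. The criterion of Teng et al. (2026) selects of order $n^{4/15}(\log n)^{-1/3}$ classes whatever the true number, and the modified BIC also diverges. For a linear model with class-specific intercepts and normal covariates, we prove that the estimator of the common slopes is consistent but not root-$n$ consistent once the number $k$ of fitted classes diverges. For $k\le n^{1/4-\alpha}$ it is asymptotically normal at rate $\sqrt n/k$, with an explicit variance, and its nominal standard errors are too small by a factor of order $k^2$. The exponent $1/4$ is sharp. When $k$ is selected by the criterion of Teng et al., the estimation error lies between $n^{-1/3-o(1)}$ and $n^{-7/30}$.

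## 1 Introduction

A common response to unobserved heterogeneity is to give each subject a class label and to estimate the labels along with the regression coefficients. This idea underlies clusterwise regression (Späth, 1979), grouped fixed effects (Bonhomme and Manresa, 2015), fusion penalties (Ma and Huang, 2017) and separation penalties (Tang et al., 2021). Teng et al. (2026) develop it for index models with an unknown link. Their aims are consistent selection of the number of classes and root-$n$ inference as though the labels were known. Their theory concerns a local minimizer near the true labels, and their selection theorem assumes exact label recovery. As they note, overlap between classes generally rules such recovery out. It has remained open what the selected fit then estimates, and how accurately.

Their empirical results suggest an answer. A linear fit to supermarket data gives the four class intercepts $-1.05$, $-0.23$, $0.38$ and $1.08$. The optimal four-level quantizer of a single normal distribution, with matching location and scale, has levels $-1.01$, $-0.27$, $0.36$ and $1.10$. In their simulations, the modified BIC nearly always returns the largest permitted number of classes. Both observations are expected if the fitted classes are quantizing the noise.

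We first find the rate at which the selected number of classes diverges, allowing an unknown link and class-specific slopes. Our main results concern the effect on the class-invariant coefficients. One might hope that superfluous classes are harmless for these. We show that they destroy root-$n$ consistency, even in a model where ordinary least squares is root-$n$ consistent. We also derive the limit distribution for a growing number of classes, and locate the threshold $k\approx n^{1/4}$ at which it breaks down.

For fixed $k$, hard assignment is known to bias the class parameters (Bryant and Williamson, 1978). Pollard (1982) proved root-$n$ normality of $k$-means around its population target, and Bonhomme and Manresa (2015) extended this to regression. Overspecified and growing numbers of groups were studied by Liu et al. (2020) and Bonhomme et al. (2022), with a diverging number of measurements per subject. Bauer and Curran (2003) documented spurious classes, and Lan et al. (2026) report undercoverage after hard assignment. We know of no earlier rate or limit law for the coefficients with one measurement per subject and $k\to\infty$.

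The $k^{-2}$ law for quantization error is classical (Graf and Luschgy, 2000). Sample versions are due to Wong (1984) and McGivney and Yukich (1999), and Sugar and James (2003) used related asymptotics to choose $k$. Theorem 1 builds directly on this work. Theorems 2–4 require control of the criterion far below the error in that law. Their proofs borrow the equidistribution of quantization error (Bucklew, 1984), lower bounds on fluctuations by coupling (Chatterjee, 2019), and the volume-preserving steps of Hamiltonian Monte Carlo (Neal, 2011).

Section 2 defines the estimators. Section 3 treats class number selection, and Section 4 the coefficients. Section 5 revisits the applications of Teng et al., and Section 6 concludes. Notation, assumptions and proofs are in the Appendix.

## 2 Class-Specific Regression with Estimated Labels

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, with $p$ fixed. The class-specific index model is
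$$Y=m(\gamma_{C0}+\gamma_C^\top X)+U,\tag{2.1}$$
where $C$ is a latent class. A *$k$-class fit* consists of a link, $k$ intercepts, $k$ slope vectors and a label for each subject. Write $\mathrm{RSS}_k$ for its residual sum of squares and $s_Y^2=n^{-1}\sum_i(Y_i-\bar Y)^2$. The selected number $\hat k$ minimizes, over $1\le k\le\bar k$, one of
$$\mathrm{SPIC}(k)=\frac{\mathrm{RSS}_k}{ns_Y^2}+\lambda_nk,\qquad \mathrm{BIC}(k)=\log\frac{\mathrm{RSS}_k}{n}+\lambda_nk.\tag{2.2}$$
Teng et al. (2026) use SPIC with $\lambda_n\sim n^{-4/5}\log n$. Ma and Huang (2017) use BIC with $\lambda_n=C_n n^{-1}\log n$ for a slowly growing $C_n$.

Let $\Sigma=\mathrm{var}(X)$, $\beta^{\mathrm o}=\Sigma^{-1}\mathrm{cov}(X,Y)$ and $\varepsilon=Y-X^\top\beta^{\mathrm o}$, and let $f$ be the density of $\varepsilon$. Suppose that $m$ is the identity, only the intercepts vary, and $(C,U)$ is independent of $X$. Then $\beta^{\mathrm o}$ is the common slope and $\varepsilon=\gamma_{C0}+U$ is independent of $X$. Minimizing over labels and intercepts gives
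$$\hat\beta_k\in\arg\min_{\beta\in B}S_k\big((Y_i-X_i^\top\beta)_{i\le n}\big),\qquad S_k(e)=\min_{|\mathcal A|\le k}\sum_{i=1}^n d(e_i,\mathcal A)^2.\tag{2.3}$$
Here $B$ is compact and $d(y,\mathcal A)$ is the distance from $y$ to $\mathcal A\subset\mathbb R$. The linear separation-penalty criterion reduces to (2.3) when the penalty places every subject coefficient at a class center.

For a function $g\ge0$, put $Q(g)=\frac1{12}(\int g^{1/3})^3$, and write $Q=Q(f)$. We use Zador's theorem (Graf and Luschgy, 2000, Theorem 6.2): if $\int(1+|y|^3)g(y)\,dy<\infty$, then
$$\lim_{k\to\infty}k^2\inf_{|\mathcal A|\le k}\int d(y,\mathcal A)^2g(y)\,dy=Q(g)<\infty.\tag{2.4}$$

## 3 Class Number Selection

The first theorem requires neither a correct model nor global optimization. It covers any fit of moderate complexity that is at least as good as exact $k$-means applied to the least squares residuals.

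**Theorem 1.** *Under assumptions A1–A4, define*
$$k_n=\Big\{\frac{2Q}{\lambda_n\mathrm{var}(Y)}\Big\}^{1/3}\ \text{for SPIC},\qquad k_n=\min\Big(\bar k,\frac2{\lambda_n}\Big)\ \text{for BIC}.\tag{3.1}$$
*There is $c>0$ such that $P(c\le\hat k/k_n\le1/c)\to1$. If $\varepsilon$ is independent of $X$, then $\hat k/k_n\overset{p}{\to}1$.*

*Proof.* See Appendix D. ∎

Thus no vanishing penalty gives consistent selection. In a homogeneous linear model with normal errors and population coefficient of determination $R^2$, the penalty of Teng et al. gives
$$\hat k\sim\big\{\sqrt3\,\pi(1-R^2)\,n^{4/5}/\log n\big\}^{1/3}.$$
For BIC, the value $k_n$ does not depend on the distribution of the data at all.

**Remark 1.** Assumption A2 allows an unknown link whose Lipschitz constant grows polynomially in $n$. It does not literally cover the leave-one-out kernel smoother of Teng et al., whose fitted link changes with the omitted observation.

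## 4 Estimation of the Class-Invariant Coefficients

We now study the estimator (2.3), with normal covariates independent of $\varepsilon$. Assumptions B2 and B3 hold for every finite location mixture of normal or logistic densities, so the true number of classes is arbitrary.

### 4.1 Failure of Root-$n$ Consistency

**Theorem 2.** *Under assumptions A1, B1 and B2, let $\hat k$ be either a deterministic sequence $k_n\to\infty$ with $k_n\le\bar k$, or a minimizer of SPIC or BIC under A4, with $k_n$ as in (3.1). Then*
$$\hat\beta_{\hat k}\overset{p}{\longrightarrow}\beta^{\mathrm o}\quad\text{and}\quad\sqrt n\,\|\hat\beta_{\hat k}-\beta^{\mathrm o}\|\overset{p}{\longrightarrow}\infty.$$
*If $k_n=O(\sqrt{n/\log n})$, then $\sqrt n\,|c^\top(\hat\beta_{\hat k}-\beta^{\mathrm o})|\overset{p}{\to}\infty$ for every $c\ne0$.*

*Proof.* See Appendix E. ∎

Every confidence region that contains $\hat\beta_{\hat k}$ and has diameter $O_p(n^{-1/2})$ therefore has limiting coverage zero.

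The cause can be seen from (2.4). For large $k$, the criterion approximates an increasing function of the Rényi entropy of order $1/3$ of the residuals. The corresponding influence function is proportional to $(f^{-2/3})'(\varepsilon)$, which has infinite variance whenever $Q<\infty$. This approximation is too coarse to locate the minimizer. The proof instead uses two transformations of the data that barely change their distribution. One tilts the criterion and the other translates it.

### 4.2 Asymptotic Normality and Its Threshold

Let $\psi=-f'/f$ and $f_*=f^{1/3}/\int f^{1/3}$. For a function $v$ with bounded derivative, define
$$J(v)=\int v'f_*,\qquad J=J(\psi).$$
Under B2 and B3, integration by parts gives $J=\frac13\int\psi^2f_*>0$.

**Theorem 3.** *Under assumptions A1 and B1–B3, let $\alpha>0$, and let $k\to\infty$ be deterministic with $k\le n^{1/2-\alpha}$. Then $\|\hat\beta_k-\beta^{\mathrm o}\|=O_p(k/\sqrt n)$, and the following hold.*

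*(i) If $k\le n^{1/4-\alpha}$, then*
$$\frac{\sqrt n}{k}(\hat\beta_k-\beta^{\mathrm o})\overset{d}{\longrightarrow}N\Big(0,\frac{\Sigma^{-1}}{QJ^2}\Big).$$

*(ii) If $k\ge n^{1/4+\alpha}$, then $(\sqrt n/k)(\hat\beta_k-\beta^{\mathrm o})\overset{p}{\to}0$.*

*(iii) If $n^{1/4}\le k\le n^{3/10}$, then $P(\|\hat\beta_k-\beta^{\mathrm o}\|\ge n^{1-\alpha}k^{-5})\to1$.*

*Proof.* See Appendix F. ∎

Part (ii) shows that the exponent $1/4$ in (i) cannot be increased. At $k\asymp n^{1/4}$ the error is $n^{-1/4+o_p(1)}$.

The known-label variance formula is $\mathrm{RSS}_k\,\Sigma^{-1}/n^2\sim Q\Sigma^{-1}/(nk^2)$. In the range of (i), it understates the standard error by the factor $k^2/(QJ)$. For normal $f$ this factor is $2k^2/(\sqrt3\,\pi)$.

The number of classes selected by Teng et al.'s penalty lies just beyond the threshold, and the loss of accuracy is polynomial.

**Theorem 4.** *Under assumptions A1, A4 and B1–B3, let $\hat k$ minimize SPIC with $\lambda_n\asymp n^{-4/5}\log n$. For every $\alpha>0$,*
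$$P\big(n^{-1/3-\alpha}\le\|\hat\beta_{\hat k}-\beta^{\mathrm o}\|\le n^{-7/30}\big)\longrightarrow1.$$

*Proof.* See Appendix F. ∎

**Remark 2.** The threshold has a heuristic explanation. A typical class has $N=n/k$ members, so its mean has an error of $N^{-1/2}$ class widths. These errors determine the second differences of the class boundaries. Over $\ell$ classes they accumulate to $\ell^{3/2}N^{-1/2}$ widths, and for $\ell=k$ this reaches one when $k=n^{1/4}$. The same balance governs an elastic chain pinned by impurities (Fukuyama and Lee, 1978). Lemma S5 proves the bound that we need.

## 5 Applications

Let $D_k$ be the minimal mean squared error of a $k$-level quantizer of $N(0,1)$. Max (1960) gives $D_3,\dots,D_6=0.1902,\ 0.1175,\ 0.0799,\ 0.0580$. In a normal linear model with no classes, the population version of SPIC is $(1-R^2)D_k+\lambda_nk$. We evaluate it at the large-sample penalty of Teng et al., $\lambda_n=(n^{-4/5}+n^{-9/10})\log n$.

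| Data | $n$ | $\lambda_n$ | Reported $\hat k$ | Choice in a model with no classes |
|---|---|---|---|---|
| Supermarket | 1906 | 0.0264 | 4 | 4, if $0.30<R^2<0.63$ |
| ACTG 175 | 2054 | 0.0250 | 5 | 5, if $R^2<0.33$ |

The reported supermarket class shares, ordered by intercept, are $0.17$, $0.31$, $0.37$ and $0.16$. The normal quantizer gives $0.16$, $0.34$, $0.34$ and $0.16$. These comparisons do not show that the populations are homogeneous. They show that the reported class numbers are not evidence against homogeneity.

The effect on inference is large even at these values of $k$. In the normal model, the population criterion at $\beta^{\mathrm o}+\delta$ is $D_k\{\mathrm{var}(\varepsilon)+\delta^\top\Sigma\delta\}$. The fixed-$k$ sandwich formula then gives standard errors $1/D_k$ times the nominal ones, which is $8.5$ for four classes and $12.5$ for five.

## 6 Concluding Remarks and Future Challenges

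With a continuous response, least squares over labels rewards quantization of the noise. Information criteria with vanishing penalties then select a diverging number of classes, and the common coefficients lose their parametric rate.

We have not found the exact rate above the threshold. A heuristic calculation suggests $(k/n)^{1/3}$ up to logarithms just above it, which would give $n^{-11/45}$ in Theorem 4. Theorems 2–4 also concern an exact minimizer, a linear link and normal covariates. Other designs, estimated links and algorithms that stop near their starting values remain to be analyzed.

# Appendix

## A Summary of Notation

| Symbol | Description |
|---|---|
| $f(\cdot\mid x)$ | Conditional density of $\varepsilon$ given $X=x$ |
| $\delta$, $e(\delta)$ | $\beta-\beta^{\mathrm o}$, and the vector $(\varepsilon_i-X_i^\top\delta)_{i\le n}$; we also write $\varepsilon$ for $e(0)$ |
| $r$ | Residual vector of an optimal partition for $S_k(e)$, chosen by a fixed rule depending only on $e$ |
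| $P_n$, $P$ | Empirical and population averages |
| $a\preceq b$ | $a\le C(\log n)^Cb$ for some constant $C$ |
| w.h.p. | With probability $1-O(n^{-10})$ |

Functions act on vectors coordinatewise. The vector $r$ sums to zero in each class, and $\|r\|^2=S_k(e)$. The function $\sqrt{S_k}$ is the distance to a finite union of subspaces, so it is 1-Lipschitz. Under B1, an affine change of covariates allows us to take $X\sim N(0,I_p)$.

## B Assumptions

### B.1 Assumptions for Class Number Selection

- **A1.** $Y$ has a conditional density given $X$, $E(Y^4+\|X\|^4)<\infty$, and $\Sigma$ is nonsingular. The compact set $B$ contains $\beta^{\mathrm o}$ in its interior.
- **A2.** The fitted slopes lie in $B$. Either (a) the fitted link is $L_n$-Lipschitz, with $L_n\ge1$ and $\bar k^2L_n=o(n)$, or (b) it is the identity, the slope is common to all classes, and $\bar k=O(n/\log n)$.
- **A3.** For some $\tilde\beta\overset{p}{\to}\beta^{\mathrm o}$, $\mathrm{RSS}_k\le S_k((Y_i-X_i^\top\tilde\beta)_{i\le n})$ for all $k\le\bar k$.
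- **A4.** $0<\lambda_n\to0$ and $\bar k\to\infty$. For SPIC, $\bar k\lambda_n^{1/3}\to\infty$.

### B.2 Assumptions for the Class-Invariant Coefficients

- **B1.** $X$ is normal and independent of $\varepsilon$, $\beta^{\mathrm o}\ne0$, and $\bar k=O(n/\log n)$.
- **B2.** $f>0$, and $\psi=-f'/f$ has a bounded continuous derivative.
- **B3.** $Ee^{c|\varepsilon|}<\infty$ for some $c>0$.

Under B1, the fit (2.3) satisfies A2(b) and A3. Under A1 and B2, integration by parts gives
$$E\psi(\varepsilon)=0,\quad E\varepsilon\psi(\varepsilon)=1,\quad E\psi'(\varepsilon)=E\psi(\varepsilon)^2,\quad E\psi(\varepsilon)1(\varepsilon>b)=f(b).\tag{B.1}$$
The functions $f$ and $\psi^2f$ have integrable derivatives, so $f$ and $f''=(\psi^2-\psi')f$ are bounded. Under B3, $f$ decays exponentially and $\max_i|\varepsilon_i|\le C\log n$ w.h.p.

## C Technical Lemmas

**Lemma S1.** *Under A1 and A2, fix $\eta\in(0,1/4)$ and a bounded continuous $w>0$. There are $C,k_0,\delta_0>0$ such that the following hold for all $k_0\le k\le\bar k$, with probability tending to one. With $H_i=C(1+Y_i^2+\|X_i\|^2)^2$, the residuals $\hat r_i$ of every $k$-class fit allowed by A2 satisfy*
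$$\frac1n\sum_iw(\varepsilon_i)\min(k^2\hat r_i^2,H_i)\ge(1-3\eta)\,EQ\{wf(\cdot\mid X)\}.\tag{C.1}$$
*Moreover,*
$$k^2S_k(e(\delta))/n\le(1-\eta)^{-3}Q\quad\text{for }\|\delta\|\le\delta_0.\tag{C.2}$$

*Proof.* Let $l=\lfloor\eta k/2\rfloor$ and $\mathcal T=\{\tan(j\pi/(2l)):|j|<l\}$, so that $|\mathcal T|\le\eta k$. Rounding $\arctan y$ toward zero gives
$$d(y,\mathcal T)\le C(1+y^2)/(\eta k).\tag{C.3}$$
For regression functions $g_1,\dots,g_k$ allowed by A2 and $\beta\in B$, consider
$$h(x,y)=k^2w(y-x^\top\beta^{\mathrm o})\,d\big(y,\{g_1(x),\dots,g_k(x)\}\cup(x^\top\beta+\mathcal T)\big)^2.$$
By (C.3), these functions have the integrable envelope $C(1+y^2+\|x\|^2)^2$.

On a compact set of $(x,y)$, the $g_c$ can be clipped at a fixed level without changing $h$. Moving the $g_c$ and $\beta$ by $t/k$ changes $h$ by $O(t)$. Fix $t$. In case (a), each clipped ridge function has metric entropy $O(kL_n)$ at precision $t/k$, for a total of $O(k^2L_n)$. In case (b), the rounded intercepts form a subset of a grid of $O(k)$ points, and the entropy is $O(k)$. Both are $o(n)$. Truncation, Hoeffding's inequality and a union bound give
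$$\sup_{k,h}|P_nh-Ph|\overset{p}{\longrightarrow}0.\tag{C.4}$$

Given $X$, the set in the definition of $h$ has at most $(1+\eta)k$ points. By (2.4) and Fatou's lemma, $\liminf_k\inf_hPh\ge(1+\eta)^{-2}EQ\{wf(\cdot\mid X)\}$. This proves (C.1).

For (C.2), take $w=1$, $\beta=\beta^{\mathrm o}+\delta$, and lines of slope $\beta$ whose intercepts form an optimal $\lfloor(1-\eta)k\rfloor$-point quantizer of $f$. The law of $\varepsilon-X^\top\delta$ is continuous in total variation, because translation is continuous in $L^1$. The envelope and (2.4) then give $Ph\le(1-\eta)^{-2}Q+o(1)$ as $k\to\infty$ and $\delta\to0$. ∎

**Lemma S2.** *Under A1, B1 and B2, let $\|\delta\|$ be small and $e=e(\delta)$. Given $e$, the $X_i$ are independent. Each satisfies the Poincaré inequality with constant 2, and its centered 1-Lipschitz functions are sub-Gaussian with variance factor 2.*

*If $v$ has a bounded continuous derivative and $v_\delta(y)=E\{v(\varepsilon_i)\mid e_i=y\}$, then $v_\delta'$ is uniformly bounded and tends to $v'$ locally uniformly as $\delta\to0$. Finally, $E(X_i\mid e_i)=-\delta\,\psi_\delta(e_i)$.*

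*Proof.* Given $e_i=y$, the density of $X_i$ is proportional to $e^{-\|x\|^2/2}f(y+x^\top\delta)$. Its negative logarithm has Hessian $I+\psi'\delta\delta^\top$, which is at least $I/2$. The two concentration properties follow from the Bakry–Émery criterion (Bakry et al., 2014). Integration by parts gives the formula for the mean. Differentiation gives
$$v_\delta'(y)=E\{v'(\varepsilon_i)\mid e_i=y\}-\mathrm{cov}\{v(\varepsilon_i),\psi(\varepsilon_i)\mid e_i=y\}.$$
The covariance is $O(\|\delta\|^2)$ by the Poincaré inequality. The conditional density tends in $L^1$ to the standard normal density, uniformly for bounded $y$, which completes the proof. ∎

**Lemma S3.** *Under A1, B1 and B2, let $\underline k\to\infty$ and $\delta_n\to0$, and let $v$ be as in Lemma S2. Uniformly over $\underline k\le k\le\bar k$ and $\|\delta\|\le\delta_n$, with $e=e(\delta)$,*
$$k^2\|r\|^2/n=Q+o_p(1),\qquad r^\top v_\delta(e)=\{J(v)+o_p(1)\}\|r\|^2.\tag{C.5}$$
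*For each $\eta>0$, the observations $(X_i,Y_i)$ outside some fixed compact set contribute at most $\eta\|r\|^2$ to $\|r\|^2$, with probability tending to one. Also, $\max_{\underline k\le k\le\bar k}\|\hat\beta_k-\beta^{\mathrm o}\|\overset{p}{\to}0$.*

*Proof.* The first claim follows from (C.1) and (C.2). Together with (C.1), it shows that the indices with $k^2r_i^2>2H_i$ contribute at most a fraction $6\eta+o_p(1)$ of $\|r\|^2$. For the other indices, $k^2r_i^2$ is bounded by the integrable variable $2H_i$. Since $\eta$ is arbitrary, the claim about compact sets follows.

Because $r$ sums to zero in each class,
$$r^\top v_\delta(e)=\sum_ir_i\{v_\delta(e_i)-v_\delta(e_i-r_i)\}=\sum_ir_i^2v_\delta'(\xi_i),$$
where $|\xi_i-\varepsilon_i|\le|r_i|+|X_i^\top\delta|$. By the previous paragraph and Lemma S2, replacing $v_\delta'(\xi_i)$ by $v'(\varepsilon_i)$ causes an error $o_p(\|r\|^2)$. For small $|t|$, (C.1) with $w=1+tv'$ gives
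$$1+t\,\frac{\sum_ir_i^2v'(\varepsilon_i)}{\|r\|^2}\ge\frac{Q(wf)}Q-o_p(1)=1+tJ(v)-O(t^2)-o_p(1).$$
Using both signs of $t$ and letting $t\to0$ proves (C.5).

For consistency, let $f_\delta(y)=Ef(y+X^\top\delta)$. Strict concavity of the cube root gives $Q(f_\delta)>Q$ for $\delta\ne0$. By Fatou's lemma, $Q(f_\delta)$ is lower semicontinuous, so the gap is uniform on compact sets that exclude zero. Apply (C.4) with $w=1$ and lines of slope $\beta=\beta^{\mathrm o}+\delta$. If $\delta\to\delta_*$ and $k\to\infty$, continuity in total variation and (2.4) give $\liminf Ph\ge(1+\eta)^{-2}Q(f_{\delta_*})$. Comparison with (C.2) for small $\eta$ finishes the proof. ∎

In the next two lemmas, $c_1<\dots<c_k$ are the optimal centers for $S_k(\varepsilon)$, and $b_j=(c_j+c_{j+1})/2$. The classes are the cells $(b_{j-1},b_j]$, and $c_j$ is the sample mean of its cell.

All uniform deviation bounds in these lemmas come from Bernstein's inequality and a union bound over a grid of mesh $n^{-40}$ for a bounded number of parameters. W.h.p. the $\varepsilon_i$ are at least $n^{-20}$ apart, so rounding to the grid moves at most one observation across each boundary. In particular, w.h.p., every interval with expected count $\mu$ has a count that deviates from $\mu$ by $\preceq\sqrt\mu+1$.

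**Lemma S4.** *Under B2 and B3, let $n^{1/7}\le k\le n^{1/2}$ and $\Delta(y)=k^{-1}f(y)^{-1/3}$. W.h.p., whenever $f(y)\ge n^{-1/4}/2$, a cell whose closure contains $y$ has length $w$ with $\Delta(y)\preceq w\preceq\Delta(y)$. For a sample from $f_\delta$ with $\delta$ small, the upper bound $w\preceq1/k$ holds w.h.p. for cells meeting a fixed compact set.*

*Proof.* For such $y$, we have $|y|\preceq1$, $\Delta(y)\le Cn^{-5/84}$ and $nf(y)\Delta(y)\ge cn^{1/3}$. Hence $f$ varies by a factor $1+o(1)$ over distances $\preceq\Delta(y)$.

Deleting a bounded cell of length $w$ with $n_j$ observations, and assigning them to the next center, costs $n_j(c_{j+1}-c_j)^2\le4n_jw^2$. Conversely, suppose that a cell contains an interval of length $w$ on which the density is at least $f_0$, with $nf_0w\ge n^{1/4}$. One of the two end quarters of this interval is at distance at least $w/4$ from the center. A new center in that quarter gains at least $cnf_0w^3$. By optimality, the gain in one cell cannot exceed the cost of deleting another.

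The sample range is $\preceq1$, so two bounded cells have length $\preceq1/k$ and deletion cost $\preceq n/k^3$. Since $nf(y)\Delta(y)^3=n/k^3$, the upper bound follows. The same argument applies to $f_\delta$ on a compact set.

The cells meeting $[0,1]$ therefore have length $o(1)$, and at least two of them meet it in length at least $1/(2k)$. So every deletion costs at least $cn/k^3$. A cell at $y$ with $w\le\Delta(y)$ has $n_j\preceq nf(y)\Delta(y)$, which gives $\Delta(y)\preceq w$. ∎

**Lemma S5.** *Under A1 and B1–B3, let $k_n\to\infty$ with $k_n\le n^{3/10}$. Let $\mathcal K_n$ be a deterministic set of integers on which $k/k_n\to1$ uniformly. Suppose that $a=a_n$ satisfies, for some $\alpha>0$,*
$$n^{-1}\le a\le\min\{k_nn^{-1/2},\ n^{-\alpha}k_n^{-1},\ n^{1-\alpha}k_n^{-5}\}.\tag{C.6}$$
*Fix $u\in\mathbb R^p$, let $z_i=aX_i^\top u$, and let $r$ be the residual vector for $S_k(\varepsilon)$. Uniformly in $k\in\mathcal K_n$,*
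$$S_k(\varepsilon-z)-S_k(\varepsilon)\le-2r^\top z+a^2\|u\|^2\,r^\top\psi(\varepsilon)+o_p(a\sqrt n/k).$$

*Proof.* Call a term negligible if it is $o_p(a\sqrt n/k)$. A union bound makes the w.h.p. statements below simultaneous in $k$.

*Step 1: reduction to a sum over boundaries.* Let $g_j=c_{j+1}-c_j$, so that $|c_1|+\sum_jg_j\le C\log n$ w.h.p. The squared distance from $y$ to the centers is $(y-c_1)^2-2\sum_jg_j(y-b_j)_+$. Keeping the centers fixed gives
$$S_k(\varepsilon-z)-S_k(\varepsilon)\le-2r^\top z+\|z\|^2-2\sum_jg_j\sum_i\kappa(\varepsilon_i-b_j,z_i),$$
where $\kappa(t,z)=(t-z)_+-t_++z1(t>0)$. Note that $0\le\kappa(t,z)\le|z|1(|t|\le|z|)$.

Put $s=a\|u\|$. Then $\|z\|^2=ns^2+O_p(\sqrt na^2)$. Taylor expansion of $b\mapsto E(\varepsilon_i-b)_+$ gives
$$E\kappa(\varepsilon_i-b,z_i)=\tfrac12s^2f(b)+O(a^4).$$
Also, $r_i=\varepsilon_i-c_1-\sum_jg_j1(\varepsilon_i>b_j)$. The class $\{\psi1_{(b,\infty)}:b\in\mathbb R\}$ is Donsker, so (B.1) yields
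$$n^{-1}r^\top\psi(\varepsilon)=1-\sum_jg_jf(b_j)+O_p(n^{-1/2}\log n).$$
The resulting errors, of orders $na^4\log n$ and $\sqrt na^2\log n$, are negligible by (C.6). It remains to show that $\sum_jg_jD(b_j)$ is negligible, where
$$D(b)=\sum_i\{\kappa(\varepsilon_i-b,z_i)-E\kappa(\varepsilon_i-b,z_i)\}.$$

*Step 2: small $k$ and the tails.* We may truncate the $z_i$ at $a\log n$. W.h.p., uniformly for $|b|\le C\log n$,
$$|D(b)|\preceq\sqrt{nf(b)a^3}+a=\frac{a\sqrt n}k\Big\{\sqrt{k^2af(b)}+\frac k{\sqrt n}\Big\}.\tag{C.7}$$
If $k\le n^{1/7}$, then $k^2a\le Cn^{-1/14}$ and the proof is complete. In general $k^2a\le Cn^{1/4-\alpha}$, so the boundaries with $f(b_j)\le n^{-1/4}$ contribute negligibly.

Cover $\{f>n^{-1/4}\}$ by $\preceq1$ disjoint intervals, on each of which $f$ varies by at most a factor of two. It suffices to bound the sum over $b_j\in I$ for each such interval $I$, with a polynomial margin. Put
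$$f_I=\sup_If,\qquad\Delta=k^{-1}f_I^{-1/3},\qquad N=nf_I\Delta,\qquad L_0=\min(\Delta^{-1},N^{1/3}).$$
Since $f$ is bounded, $\Delta\ge c/k$, $N\le Cn/k$ and $N\Delta\le Cn/k^2$. By Lemma S4, there are $\preceq1/\Delta$ cells with $b_j\in I$, and their lengths $w_j$ equal $\Delta$ up to logarithmic factors.

*Step 3: a recursion for the boundaries.* For a cell $(b,b']$ with midpoint $y$ and length $w$, define
$$\theta^{(1)}_{b,b'}=\frac{N(\varepsilon_i-y)1(b<\varepsilon_i\le b')}{nf(y)w^2},\qquad\theta^{(2)}_{b,b'}=\frac{w\,\kappa(\varepsilon_i-b',z_i)}{\Delta a}.$$
Let $\Theta^{(\nu)}(b,b')=n(P_n-P)\theta^{(\nu)}_{b,b'}$ and $\Xi_j=\Theta^{(1)}(b_{j-1},b_j)/N$. W.h.p., $|\Xi_j|\preceq N^{-1/2}$.

Write $y_j$ for the midpoint of cell $j$, and $\chi_j=(c_j-y_j)/w_j$. The count in this cell is $nf(y_j)w_j$, up to a relative error $\preceq\Delta+N^{-1/2}$. Expanding $f$ about $y_j$ gives
$$|\chi_j+\psi(y_j)w_j/12-\Xi_j|\preceq\Delta^2+N^{-1}.\tag{C.8}$$
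The identity $b_j-c_j=c_{j+1}-b_j$ reads
$$g_j=w_j(1-2\chi_j)=w_{j+1}(1+2\chi_{j+1}).\tag{C.9}$$

Now change scale to $t(y)=k\int_{-\infty}^yf^{1/3}$, and put $t_j=t(b_j)$ and $\omega_j=t_j-t_{j-1}$. Up to errors $\preceq\Delta^2$,
$$\log\omega_j=\log(kw_j)+\tfrac13\log f(y_j),\qquad\log\frac{f(y_{j+1})}{f(y_j)}=-\frac{\psi(y_j)w_j+\psi(y_{j+1})w_{j+1}}2.$$
Take logarithms in (C.9) and substitute (C.8). The terms in $\psi$ cancel, leaving
$$|\log\omega_{j+1}-\log\omega_j+2(\Xi_j+\Xi_{j+1})|\preceq\Delta^2+N^{-1}.\tag{C.10}$$

*Step 4: a chaining inequality.* Put $\rho_1=1$ and $\rho_2=a/\Delta\le Cka$. For cells near $I$ with lengths in the range of Lemma S4, we have $|\theta^{(\nu)}|\preceq1$ and $nP(\theta^{(\nu)})^2\preceq N\rho_\nu$. Moving the endpoints by at most $d\Delta$, with $d\le1$, changes $\theta^{(\nu)}$ by a function whose second moment is $\preceq N\min(\rho_\nu,d)/n$. This holds because $\theta^{(\nu)}$ is supported on a length $\preceq\rho_\nu\Delta$ and, apart from at most two jumps, has derivatives $\preceq(\rho_\nu\Delta)^{-1}$ in the endpoints.

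Call a sequence of such cells a *progression* if its boundaries are equally spaced on the $t$ scale. A progression of $\ell$ cells has two real parameters. Each observation enters $\preceq1$ of the summands below. Hence, w.h.p., all progressions of $\ell$ cells, and all pairs of them within distance $d\le1$ on the $t$ scale, satisfy
$$\Big|\sum\Theta^{(\nu)}\Big|\preceq\sqrt{\ell N\rho_\nu}+\ell,\qquad\Big|\sum\Theta^{(\nu)}-\sum{}'\,\Theta^{(\nu)}\Big|\preceq\sqrt{\ell N\min(\rho_\nu,d)}+\ell.$$
Here the two sums run over the two progressions, and the term $\ell$ absorbs the rounding error.

For $\ell=2,4,8,\dots$, let $d_\ell=\max_j|t_{j+\ell}-2t_{j+\ell/2}+t_j|$, taken over the cells under consideration. Fix a run of $\ell$ actual cells, where $\ell$ is a power of two. For each power of two $h\le\ell$, interpolate the $t_j$ linearly between every $h$th boundary. Level $\ell$ is a progression, and level 1 is the actual run. On each of the $2\ell/h$ blocks of $h/2$ cells, levels $h$ and $h/2$ are progressions within distance $d_h$. If these $d_h$ are at most one, telescoping gives
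$$\Big|\sum_{\rm run}\Theta^{(\nu)}\Big|\preceq\sqrt{\ell N\rho_\nu}+\ell+\sum_{h=2,4,\dots,\ell}\frac\ell h\sqrt{hN\min(\rho_\nu,d_h)}.\tag{C.11}$$

*Step 5: the boundaries are nearly equally spaced.* Let $L\le L_0$ and $2\le\ell\le L$ be powers of two. Suppose that $d_h\le h/L$ for all $2\le h<\ell$, which is vacuous for $\ell=2$. Any run of at most $\ell$ cells splits into $\preceq1$ runs whose lengths are powers of two below $\ell$. By (C.11) with $\nu=1$, the sum of the $\Xi_j$ over such a run is $\preceq\sqrt{\ell/N}$ in absolute value.

By (C.10) and $\omega_j\preceq1$, the oscillation of $\omega_j$ over $\ell$ cells is therefore $\preceq\sqrt{\ell/N}+\ell\Delta^2$. It follows that
$$d_\ell\le K(\ell/L_0)^{3/2},\tag{C.12}$$
where $1\le K\preceq1$ depends on neither $\ell$ nor $L$. Choose $L$ to be the largest power of two not exceeding $L_0/K$. Then (C.12) implies $d_\ell\le\ell/L$. By induction, (C.12) holds for all $\ell\le L$.

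*Step 6: conclusion.* Apply (C.11) with $\nu=2$, using (C.12) and $\min(\rho,d)\le\rho^{1/3}d^{2/3}$. A run whose length is a power of two not exceeding $L$ contributes $\preceq\sqrt{L_0N}\rho_2^{1/6}+L_0$. The cells in $I$ split into $\preceq(\Delta L_0)^{-1}$ such runs. Since $N/L_0\le C\max\{n/k^2,(n/k)^{2/3}\}$,
$$\Big|\sum_{b_j\in I}w_jD(b_j)\Big|\preceq a\sqrt{N/L_0}\,\rho_2^{1/6}+a\preceq\frac{a\sqrt n}k\Big\{(ka)^{1/6}+\Big(\frac{k^5a}n\Big)^{1/6}+\frac k{\sqrt n}\Big\}.$$
The expression in braces is polynomially small by (C.6).

Finally, (C.8) and (C.9) give $|g_j-w_j|\preceq w_j(\Delta+N^{-1/2})$. By (C.7), replacing $w_j$ by $g_j$ causes an error $\preceq(a\sqrt n/k)(\sqrt a+k/\sqrt n)$, which is also negligible. ∎

**Lemma S6.** *For SPIC, it suffices to prove Theorems 2 and 4, for every choice of minimizer, with $s_Y^2$ replaced by $\sigma_n^2=\mathrm{var}(Y)+x/\sqrt n$ for each fixed $x$.*

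*Proof.* Consistency follows from Theorem 1 and Lemma S3. The other conclusions state that certain events have vanishing probability, and the bounds proved below are unaffected by changes of order $n^{-1/2}$ in $\beta^{\mathrm o}$.

Let $t$ be independent and uniform on $[0,1]$, and put $Y_i^t=\varepsilon_i+(1+t/\sqrt n)X_i^\top\beta^{\mathrm o}$. Since $\psi'$ is bounded, the Kullback–Leibler divergences between the original and new samples are bounded in both directions. The laws are thus mutually contiguous, and it suffices to treat $Y^t$.

By consistency, we may replace $B$ by a small ball around the new coefficient. The possible estimation errors then depend only on $(X_i,\varepsilon_i)_{i\le n}$ and $x(t)=\sqrt n\{s^2_{Y^t}-\mathrm{var}(Y)\}$. Now $x(0)=O_p(1)$, and $x'(t)\overset{p}{\to}2\|\beta^{\mathrm o}\|^2>0$ uniformly. Outside an event of arbitrarily small probability, the conditional density of $x(t)$ given $(X_i,\varepsilon_i)_{i\le n}$ is therefore bounded and supported in a fixed interval. Fubini's theorem and bounded convergence complete the proof. ∎

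## D Proof of Theorem 1

Let $\vartheta=EQ\{f(\cdot\mid X)\}/Q>0$, which equals one under independence. By Lemma S1 and A3, for each $\eta>0$ there is $k_0$ such that, with probability tending to one,
$$\vartheta-\eta\le\frac{k^2\,\mathrm{RSS}_k}{nQ}\le1+\eta\qquad(k_0\le k\le\bar k).$$
A fit with fewer than $k_0$ classes is also a $k_0$-class fit, so its $\mathrm{RSS}_k/n$ is bounded away from zero. At $k=\lfloor k_n\rfloor$, SPIC tends to zero and BIC tends to $-\infty$. Hence $\hat k\overset{p}{\to}\infty$.

Put $t=\hat k/k_n$ and compare the criterion at $\hat k$ and $\lfloor k_n\rfloor$. For SPIC, division by $\lambda_nk_n$ gives
$$\frac{\vartheta}{2t^2}+t\le\frac32+o_p(1).$$
For BIC, we have $\lambda_nk_n\le2$, with equality if $t>1$. Therefore
$$2(t-1-\log t)\le-2\log t+\lambda_nk_n(t-1)\le-\log\vartheta+o_p(1).$$
Each inequality confines $t$ to a compact subset of $(0,\infty)$, and forces $t\overset{p}{\to}1$ when $\vartheta=1$. ∎

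## E Proof of Theorem 2

Consistency follows from Theorem 1 and Lemma S3. For SPIC, use the deterministic normalizer of Lemma S6, for which the proof of Theorem 1 is unchanged. There is a deterministic set $\mathcal K_n$, on which $k/k_n\to1$ uniformly, that contains $\hat k$ with probability tending to one. On this event, $\hat\delta=\hat\beta_{\hat k}-\beta^{\mathrm o}$ minimizes $M(\delta)=\min_{k\in\mathcal K_n}\mathcal C(k,\delta)$, where
$$\mathcal C=n\log S_k(e(\delta))+n\lambda_nk\ \text{ for BIC},\qquad\mathcal C=\frac{k_n^2}Q\{S_k(e(\delta))+n\sigma_n^2\lambda_nk\}\ \text{ for SPIC}.$$
For a deterministic sequence, use the first form with $\mathcal K_n=\{k_n\}$ and $\lambda_n=0$.

Fix $R>0$ and write $u=\sqrt n\,\delta_1$. For the claim about the norm, put $\delta_n=R/\sqrt n$. For the claim about a contrast, rotate so that the contrast is proportional to the first coordinate, and let $\delta_n\to0$ so slowly that $P(\|\hat\delta\|\le\delta_n)\to1$. For integers $j$, define
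$$A_j=\{\delta:|u-3Rj|\le R,\ \|(\delta_2,\dots,\delta_p)\|\le\delta_n\},\qquad G_j=\min_{A_j}M.$$
It suffices to show that $P(\hat\delta\in A_0)\to0$. In both cases, on any finite union of the $A_j$,
$$\|\delta\|\sqrt{\log n}=o(\sqrt n/k_n).\tag{E.1}$$

*Step 1: a shear tilts the criterion.* Let $v$ have a bounded continuous derivative. Replace $X_{i1}$ by $X_{i1}+v(\varepsilon_i)/\sqrt n$, keeping $\varepsilon_i$ fixed, and mark the new quantities by a superscript $v$. The Kullback–Leibler divergence of the new sample from the old is $\|v\|_f^2/2$, where $\|v\|_f^2=\int v^2f$. The new law is thus contiguous to the old one, and within $\|v\|_f/2$ of it in total variation. We claim that, uniformly on finite unions of the $A_j$,
$$M^v(\delta)=M(\delta)-2uJ(v)+o_p(1).\tag{E.2}$$

We have $e^v(\delta)=e(\delta)-(u/n)v(\varepsilon)$. Since $\sqrt{S_k}$ is Lipschitz, it suffices to consider a grid of $\delta$ with mesh $n^{-5}$. Keep the optimal partition of $e=e(\delta)$, and move each center $c$ to $c-(u/n)v(c)$. This gives
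$$S_k(e^v)\le\|r\|^2-\frac{2u}n\,r^\top v(\varepsilon)+\frac{Cu^2}{n^2}\Big\{\|r\|^2+\sum_i(X_i^\top\delta)^2\Big\}.$$
The last term is $o_p(\|r\|^2/n)$ by (C.5) and (E.1). By Lemma S2 and a union bound over $k$ and the grid,
$$r^\top\{v(\varepsilon)-v_\delta(e)\}=O_p(\|r\|\,\|\delta\|\sqrt{\log n})=o_p(\|r\|^2).$$
Thus (C.5) yields $S_k(e^v)\le S_k(e)[1-\{2uJ(v)+o_p(1)\}/n]$. By contiguity, the same bound applies to the sheared sample with $-v$ in place of $v$, which gives the reverse inequality. Since $k_n^2S_k(e)/(nQ)\overset{p}{\to}1$ uniformly, (E.2) follows for both forms of $\mathcal C$.

*Step 2: large tilts have small cost.* We claim that there are $v\in C_c^1(\mathbb R)$ with $J(v)=1$ and $\|v\|_f$ arbitrarily small. Otherwise $J(v)=-\int vf_*'$ would be bounded on $L^2(f)$, so that $\int(f_*')^2/f<\infty$. This integral is a constant multiple of $\int\{(f^{-1/6})'\}^2$. The Cauchy–Schwarz inequality would then give $f(y)^{-1/6}\le C(1+|y|)^{1/2}$. That contradicts $\int f^{1/3}<\infty$.

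*Step 3: $|G_j-G_0|\overset{p}{\to}\infty$ for $j\ne0$.* Fix $T>0$, an integer $l$, and $v$ as in Step 2. By (E.2), the shear $tv$ changes $G_j-G_0$ to $\Gamma(t)+o_p(1)$, where
$$\Gamma(t)=\min_{A_j}(M-2tu)-\min_{A_0}(M-2tu).$$
The ranges of $u$ on the two sets are at least $R$ apart, so $|\Gamma(t)-\Gamma(t')|\ge2R|t-t'|$. Among $t_i=i(T+2)/R$, $i=1,\dots,l$, at most one has $|\Gamma(t_i)|\le T+1$. The total variation bound gives
$$\limsup_nP(|G_j-G_0|\le T)\le1/l+t_l\|v\|_f/2.$$
Let $\|v\|_f\to0$, and then $l\to\infty$.

*Step 4: a translation that nearly preserves the law.* Fix an integer $i$, and put $h=3Ri$ and $b=h/\sqrt n$. Transform each observation by
$$X_1'=X_1-b\psi(\varepsilon),\qquad\varepsilon'=\varepsilon+bX_1',$$
where $X_1$ now denotes the first covariate. This map is a composition of two shears, so it preserves Lebesgue measure. By Taylor's theorem, it changes $X_1^2/2-\log f(\varepsilon)$ by
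$$\tfrac12b^2\{X_1'^2\psi'(\xi)-\psi(\varepsilon)^2\},$$
for some $\xi$ between $\varepsilon$ and $\varepsilon'$. The Kullback–Leibler divergence of the new sample from the old is $n$ times the mean of this expression. It tends to zero by (B.1) and dominated convergence.

The first part of the map is the shear $v=-h\psi$, which changes $M$ by $O_p(1)$ according to (E.2). The second part translates $M$ exactly by $h$ in the coordinate $u$. Hence $G'_{j+i}=G_j+O_p(1)$ for each fixed $j$.

*Step 5: conclusion.* Fix $l$ and $1\le i\le l$. If $\hat\delta\in A_0$ and $\hat k\in\mathcal K_n$, then $G_0\le G_j$ for $|j|\le l$. By Steps 3 and 4, $G_i'$ is then the unique minimum of $G_1',\dots,G_l'$, except on an event of vanishing probability. The transformed law approaches the original law in total variation, so
$$P(\hat\delta\in A_0)\le P(G_i\text{ is the unique minimum of }G_1,\dots,G_l)+o(1).$$
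The events on the right are disjoint for $i=1,\dots,l$. Thus $\limsup_nP(\hat\delta\in A_0)\le1/l$ for every $l$. ∎

## F Proofs of Theorems 3 and 4

For Theorem 3, put $S=S_k$ and $k_n=k$. For Theorem 4, use Lemma S6 and put $S(e)=\min_{k\in\mathcal K_n}\{S_k(e)+n\sigma_n^2\lambda_nk\}$, with $\mathcal K_n$ as in Appendix E. In both cases the optimal residual vector $r$ is a function of $e$ alone. Let $\tau=k_n/\sqrt n\to0$.

*The gradient.* With $e=e(\delta)$, define
$$\zeta(\delta)=\tau\sum_ir_i\{X_i-E(X_i\mid e_i)\}\,1(\tau^2\|r\|^2\le2Q).$$
By Lemma S2, $E\{\zeta(\delta)\mid e(\delta)\}=0$, and every moment of $\zeta(\delta)$ is bounded uniformly in $n$ and small $\delta$. Given $\varepsilon$, the vector $\zeta(0)$ is normal, so (C.5) gives $\zeta(0)\overset{d}{\to}N(0,QI_p)$.

For $0<a\le\tau$, let
$$M_n(u)=(\tau/a)\{S(e(au))-S(\varepsilon)\}.$$
This is a minimum of finitely many quadratics. Its gradient is $-2\tau\sum_ir_iX_i$ almost everywhere, and the corresponding formula holds almost everywhere along each line. Let $\delta_n\to0$ so slowly that $\delta_n/\tau\to\infty$ and $P(\|\hat\delta\|\le\delta_n/2)\to1$. By Lemmas S2 and S3, with probability tending to one,
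$$\nabla M_n(u)=2(a/\tau)\{QJ+o_p(1)\}u-2\zeta(au),\tag{F.1}$$
uniformly for $a\|u\|\le\delta_n$.

*The upper bound.* Fix $q>p$. Let $Z_R^q$ be the average of $\|\zeta(au)\|^q$ over $\|u\|\le R$, so that $EZ_R^q\le C$. Morrey's inequality and (F.1) give, for $R\le\delta_n/a$,
$$\sup_{\|u\|\le R}\big|M_n(u)-(a/\tau)QJ\|u\|^2\big|\le o_p(1)R^2+CRZ_R.$$
Morrey's inequality also shows that $M_n$ is asymptotically equicontinuous on compact sets.

Take $a=\tau$ and $R=2^j$. The probability that $CZ_R>QJR/8$ for some $j\ge j_0$ is $O(2^{-qj_0})$. Outside this event and one of vanishing probability, $M_n(u)>0=M_n(0)$ for $2^{j_0}\le\|u\|\le\delta_n/(2\tau)$. Hence $\hat\delta=O_p(\tau)$. In Theorem 4, $\tau=o(n^{-7/30})$, which proves its upper bound.

*The local expansion.* For fixed $u$, integration of (F.1) gives
$$M_n(u)=(a/\tau)QJ\|u\|^2-2V_n+o_p(1),\qquad V_n=\int_0^1u^\top\zeta(tau)\,dt.\tag{F.2}$$
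Suppose that $k_n\le n^{3/10}$ and $a$ satisfies (C.6). Apply Lemma S5 at the value of $k$ that is optimal for $\varepsilon$. With (C.5), this gives
$$M_n(u)\le(a/\tau)QJ\|u\|^2-2u^\top\zeta(0)+o_p(1).$$
Thus $V_n-u^\top\zeta(0)\ge-o_p(1)$. This difference has mean zero and bounded second moment. Its negative part therefore tends to zero in $L^1$, and so does its positive part. By equicontinuity,
$$M_n(u)=(a/\tau)QJ\|u\|^2-2u^\top\zeta(0)+o_p(1)\tag{F.3}$$
uniformly on compact sets.

*Part (i).* If $k\le n^{1/4-\alpha}$, then $a=\tau$ satisfies (C.6). Tightness and (F.3) give $\hat\delta/\tau=\zeta(0)/(QJ)+o_p(1)$, which proves the stated limit.

*Part (iii) and the lower bound in Theorem 4.* We may assume $\alpha<1/2$. For $n^{1/4}\le k_n\le n^{3/10}$, the choice $a=n^{1-\alpha}k_n^{-5}$ satisfies (C.6), and $a/\tau\to0$. By (F.3),
$$\min_{\|u\|\le1}M_n-\min_{\|u\|\le2}M_n=2\|\zeta(0)\|+o_p(1).$$
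This is positive with probability tending to one, so $P(\|\hat\delta\|\le a)\to0$. In Theorem 4, $k_n\asymp n^{4/15}(\log n)^{-1/3}$, and hence $a\gg n^{-1/3-\alpha}$.

*Part (ii).* Take $a=\tau$. By (F.2), tightness and equicontinuity, it suffices to prove that $EV_n^2\to0$ for each fixed $u$. Fix $t,t'\in[0,1]$, and put $e=e(t\tau u)$ and $e'=e(t'\tau u)$. We first show that
$$E\,\mathrm{var}\{S_k(e')\mid e\}\longrightarrow0.\tag{F.4}$$
Given $e$, the $X_i$ are independent. By the Efron–Stein inequality, the left side is at most the sum over $i$ of the expected variances due to $X_i$ alone. Fix $T>0$.

For indices with $|e_i|>T$, use the Poincaré inequality of Lemma S2. Their total contribution is at most
$$8\|u\|^2E\Big\{\tau^2\sum_ir_i'^2\,1(|e_i|>T)\Big\},$$
where $r'$ is the residual vector of $e'$. By (C.3), $\tau^2\|r'\|^2\le Cn^{-1}\sum_i(1+e_i'^2)^2$, which is uniformly integrable. By Lemma S3, the upper limit of this contribution tends to zero as $T\to\infty$.

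For indices with $|e_i|\le T$, let $\mathcal A_{-i}$ be the optimal centers for $e'$ with its $i$th entry removed. Then
$$0\le S_k(e')-S_k(e'_{-i})\le d(e_i',\mathcal A_{-i})^2.$$
W.h.p., $|e_i'-e_i|\le1$ and, by Lemma S4, this distance is $\preceq1/k$. On the exceptional event, bound it by $2\max_j|e_j'|$ and use the Cauchy–Schwarz inequality. These indices contribute $\preceq n/k^4\le n^{-4\alpha}$ in total. This proves (F.4).

Apply (F.4) with $t'=0$ and $t'=1$. It shows that $M_n(u)$, and hence $V_n$, differs by $o_p(1)$ from a function of $e(t\tau u)$. Since $V_n$ has bounded fourth moment, truncating that function gives
$$V_n-E\{V_n\mid e(t\tau u)\}\longrightarrow0\quad\text{in }L^2.$$
But $\zeta(t\tau u)$ has conditional mean zero given $e(t\tau u)$. Therefore $E\{V_nu^\top\zeta(t\tau u)\}\to0$ for every $t$. Bounded convergence now gives
$$EV_n^2=\int_0^1E\{V_nu^\top\zeta(t\tau u)\}\,dt\longrightarrow0.\qquad∎$$
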